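# Alarm Queries Characterize Local Differential Privacy for Evolving Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private telemetry returns to the same users again and again, and a single privacy budget has to last for the whole deployment. Known protocols achieve this for particular statistics, assuming that the data rarely changes. There has been no general account of what can be tracked in this way, comparable to the equivalence between local privacy and statistical queries for static data.

We give such an account. An *alarm query* is a non-private primitive that stays silent until the population average of a nondecreasing score crosses a threshold. For arbitrary distributions over data streams, we show that locally private tracking is equivalent to tracking with alarm queries, up to factors polynomial in the number of users and polylogarithmic in the time horizon and communication. Every protocol can therefore be replaced by one that publishes a forecast and wakes up only when enough users object. For small classes of distributions we also give a characterization by a combinatorial dimension. As applications, we determine the optimal detection delay over long horizons, including its leading constant, and prove that local privacy with a few subgroups is equivalent to distributed monitoring.

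## 1 Introduction

The large deployments of local differential privacy [12, 10] do not collect data once. They follow a population over time, and repeating a private computation in every period soon exhausts any reasonable privacy budget [24]. In the central model, the sparse vector technique makes the cost depend mainly on how often the answer changes. No general analogue exists in the local model [25].

Joseph, Roth, Ullman, and Waggoner [18] showed that part of this benefit can still be recovered. Their protocol, THRESH, keeps publishing an old estimate while users privately vote on whether it has gone stale. It tracks a mean for $T$ epochs at a cost polylogarithmic in $T$, provided that users fall into large subgroups, that the distribution of *every* subgroup changes rarely, and that each user collects about $1/\alpha^2$ samples per epoch for accuracy $\alpha$. This leaves a basic question. Is voting one technique among many, or does it capture what the local model can do over time?

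For static data, Kasiviswanathan et al. [19] answered the corresponding question by relating local protocols to statistical queries. Their simulation pays for every message. A protocol for evolving data may hear from each user $T$ times, so the simulation loses exactly the factor that such protocols are designed to save.

In this paper we show that voting is universal. Whatever the statistic, and however the data evolves, a local protocol can be converted into one that publishes a precomputed forecast and revises it a few times. Each user of the new protocol casts at most one "yes" vote in their lifetime.

### 1.1 Our Results and Techniques

Each user draws an entire data stream from an unknown distribution $Q$, which may have any dependence across time. In every epoch the center must publish an answer that is valid for $Q$, such as an accurate mean, a list of heavy hitters, or a good classifier. We consider pure privacy with $\varepsilon\le1$ and allow full interaction.

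A *counter* is a score in $[0,1]$ that a user computes from their own history and that never decreases. An *alarm query* consists of a counter and a threshold. It rings when the population average of the counter reaches the threshold, up to an adversarial tolerance $\tau$. It counts as one query however long it waits.

**Theorem 1.1 (Equivalence, Informal Version of Theorems 4.1 and 4.2).** *Suppose an $\varepsilon$-locally private protocol with $n$ users and $C$ messages per epoch solves a tracking problem with failure probability $\delta$. Then an alarm algorithm solves it with failure probability $13\delta$, using $\mathrm{poly}(n,\log(CT),1/\delta)$ queries of inverse-polynomial tolerance. The algorithm is idle in all but*
$$O\big((1+\varepsilon^2n)\log(CT)\log(1/\delta)\big)$$
*epochs. Conversely, $q$ alarm queries of tolerance $\tau$ can be implemented under $\varepsilon$-local privacy with $q\cdot\mathrm{polylog}(qT/\delta)/(\varepsilon\tau)^2$ users.*

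In particular, for constant $\varepsilon$ and small constant $\delta$, a problem can be tracked with $\mathrm{polylog}(T)$ users and $\mathrm{poly}(T)$ messages if and only if it can be tracked with $\mathrm{polylog}(T)$ alarms of tolerance $1/\mathrm{polylog}(T)$, up to a constant factor in $\delta$.

Static simulations reproduce the output distribution of the protocol. We show that this is impossible in real time (Proposition 4.3). Our simulator instead publishes answers from guessed transcripts, most of which it later discards. We bound the probability that any of these guesses produces a wrong answer.

Our second characterization places no limit on communication. It applies to numerical problems in which $Q$ is one of $M$ known candidates. In models with $k$ changes, $\log M$ is linear in $k$ and logarithmic in $T$. The *objection dimension* $d$ measures how many counters are needed to refute a wrong forecast in time. Its definition involves no privacy or interaction.

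**Theorem 1.2 (Dimension, Informal Version of Theorem 5.2).** *If $n$ users suffice, then $d=O(n^4+n\log M)$. Conversely, $\tilde O(d^5\log M/\varepsilon^2)$ users suffice.*

We use the two characterizations to show that the central assumptions of [18] cannot be removed.

**Theorem 1.3 (Consequences, Informal Version of Theorems 5.3–5.5).**

1. *Suppose each user's samples switch from $P_0$ to $P_1$ at a common unknown time. With any number of users between $\mathrm{polylog}(T)$ and $T^{o(1)}$, the optimal detection delay is $(1+o(1))\ln T/\mathrm{KL}(P_1\|P_0)$. This is the delay of a single non-private user.*
2. *For $m$ subgroups that each share a stream, the number of users is polynomially related to the communication cost of monitoring $m$ sites.*
3. *Even with two subgroups, tracking a mean that changes at most once requires $(1+\varepsilon^2n)\log(CT)=\Omega(T)$.*

### 1.2 Related Work

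After [18], Erlingsson et al. [13] and Ohrimenko, Wirth, and Wu [23] studied users whose own bits change at most $k$ times. The latter obtain error $\tilde O(\sqrt{k/n}/\varepsilon)$. We implement an alarm by the case $k=1$, using the tree aggregation of [11, 6] as adapted to the local model in [13]. Our main theorem says that this simplest case is complete for the model. A central-model version of the alarm is the threshold monitor problem of Cohen et al. [7].

Joseph et al. [16] simulate fully interactive protocols sequentially. Their overhead is the ratio between the sum of the per-message privacy parameters and $\varepsilon$, which can be linear in $T$ for voting protocols. Joseph, Mao, and Roth [17] prove an exponential separation between full and sequential interaction. It implies that some dependence on $C$ in Theorem 1.1 is necessary, even for $T=1$.

Our proofs borrow several ideas. Proposing messages from a fixed input and correcting them by rejection sampling appears in [19, 3]. Doing so for long blocks of bounded divergence follows the compression of external information by Barak et al. [2]. Random thresholds are used to stabilize statistical queries in [15]. The new difficulties here are that published answers cannot be retracted and that an inexact oracle chooses when blocks end. Theorem 1.2 follows the pattern of Feldman's characterization of statistical query complexity [14], including its use of multiplicative weights.

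The non-private delay $\ln T/\mathrm{KL}$ is due to Lorden [22], and our lower bound uses a change of measure in the style of Lai [21]. Berrett and Yu [4] study locally private change detection with privacy enforced per observation. Kent, Berrett, and Yu [20] find a related transition, at logarithmically many samples per user, in static sparse estimation. Distributed monitoring was formalized by Cormode, Muthukrishnan, and Yi [8], and Arackaparambil, Brody, and Chakrabarti [1] study the non-monotone case. Static connections between local privacy and communication appear in [17, 9], and further structural results on the local model appear in [5].

## 2 Local Differential Privacy and Alarm Queries

A *stream* is a sequence $x\in\Sigma^T$, where $x^t$ is a user's data in epoch $t$. Users draw their streams independently from a law $Q$. The subgroups of [18] correspond to mixtures, with membership drawn at random. We write $Qf$ for $\mathbb E_{x\sim Q}f(x)$.

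A *tracking problem* is a class $\mathcal Q$ of laws together with sets $V_t(Q)$ of valid answers. An algorithm *fails* on $Q$ if, for some $t$, its answer in epoch $t$ lies outside $V_t(Q)$. It has failure probability $\delta$ if it fails with probability at most $\delta$ on each $Q\in\mathcal Q$.

A protocol has $n$ users and a center, each with private coins and state. In epoch $t$, user $i$ knows $x_i^{\le t}$, and the parties broadcast $C$ messages one at a time. The preceding messages determine who speaks, and the last message of the epoch is the center's answer. Public randomness is sent by the center. Data and message alphabets are finite, but none of our bounds depends on their sizes. Throughout, $0<\varepsilon\le 1$.

**Definition 2.1 ([18]).** A protocol is *$\varepsilon$-locally private* if, for every user and every behavior of the other parties, replacing that user's entire stream changes the probability of any event about that user's messages by a factor of at most $e^\varepsilon$.

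**Definition 2.2.** A *counter* is a sequence of functions $\phi_t:\Sigma^t\to[0,1]$ with $\phi_1\le\dots\le\phi_T$ along every stream. An *alarm query* is a pair $(\phi,\theta)$. In each epoch $t$ in which the query is open, starting with the epoch in which it is issued, an oracle with tolerance $\tau$ gives one of two responses:

- it *rings*, which is allowed only if $Q\phi_t\ge\theta-\tau$; or
- it is *silent*, which is allowed only if $Q\phi_t\le\theta+\tau$.

A ring closes the query, and the algorithm may withdraw it after any silence. At most one query is open at a time, but many may be issued in one epoch. An epoch is an *update* if a query is issued, rings, or is withdrawn in it. An *alarm algorithm* may be randomized, has no other access to $Q$, and must work against every allowed oracle.

The *exact oracle* rings if and only if $Q\phi_t\ge\theta$.

Alarms include ordinary statistical queries about the past. In epoch $t$, we *test* a function $f:\Sigma^t\to[0,1]$ against $\theta$ by issuing the counter that equals $0$ before $t$ and $f$ from then on, and withdrawing it if it is silent. Bisection on $\theta$ estimates $Qf$ to within $2\tau$ using $\lceil\log_2(1/\tau)\rceil$ tests. We call this a *poll*.

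## 3 Overview: The FORECAST Algorithm

Our simulator, FORECAST, maintains a committed prefix $u$ of a transcript of the given protocol. It guesses the entire remaining transcript by running the protocol on dummy data. It then publishes the answers in this guess, one per epoch.

**Objecting to a Guess.** From their own stream, a user can compute how the likelihood of the guess would change if that stream replaced the dummy data. The running maximum of this discrepancy is a counter. While its population average is small, the guess is nearly as likely under real data as under dummy data, so its answers are nearly as reliable as the real protocol's.

When the alarm rings, we cut the guess near the point where the discrepancy became large. We then commit or discard it by rejection sampling, and guess again. Privacy makes each user's likelihood ratio a bounded martingale, and their total expected quadratic variation is $O(\varepsilon^2n)$. Each cut consumes a constant amount on average. The number of guesses therefore does not depend on $T$.

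**Choosing the Cut.** Rejection sampling requires the cut to be a stopping time. The oracle, however, sees the whole guess, and could use its tolerance to ring just before messages that it dislikes. One random threshold does not help, because the crossing time of a slowly growing counter moves under any small perturbation.

We use a separate random threshold for each dyadic scale, with lower thresholds at steps divisible by higher powers of two. The resulting rule is a stopping time. It is also the outcome of a binary search, so with high probability it is unaffected by the oracle's choices.

## 4 FORECAST: The General Case

### 4.1 The FORECAST Algorithm

Fix an $\varepsilon$-locally private protocol. Let $S=CT\ge2$ and $J=\lceil\log_2S\rceil$. We call positions in a transcript *steps*. Fix any dummy stream $x^\circ$. Let $R$ be the law of the transcript when all users hold $x^\circ$, and let $\Pi_Q$ be its law when they draw from $Q$.

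For a prefix $w$, let $p_i(x;w)$ be the probability that user $i$, holding $x$, sends their messages in $w$ when all other messages are fixed to those in $w$. For $R(w)>0$, define
$$g_i(x;w)=\frac{p_i(x;w)}{p_i(x^\circ;w)},\qquad G_i(w)=\mathbb E_{x\sim Q}\,g_i(x;w).$$

Given a prefix $u$ and a complete transcript $z$ extending it, define for $s\ge|u|$
$$h_i(x,s)=\frac{g_i(x;z_{\le s})-g_i(x;u)}{G_i(u)},\qquad v(x,s)=\Big(\sum_ih_i(x,s),\,h_1(x,s),\dots,h_n(x,s)\Big),$$
$$\psi_s(x)=\max_{|u|\le r\le s}\|v(x,r)\|_2,\qquad F(s)=Q\psi_s.$$
Set $\psi_s=0$ and $F(s)=0$ for $s<|u|$.

The algorithm estimates $G_i(w)$ by polling $g_i(\cdot;w)/e$, rescaling, and clipping to $[1/e,e]$. We write $\hat G_i(w)$ for the result, and $\hat\psi_s$ for $\psi_s$ computed with $\hat G_i(u)$ in place of $G_i(u)$. Lemma B.7 checks that $\hat\psi_s\le10n$.

Let $\lambda(s)$ be the exponent of the largest power of two dividing $s$. For $0\le j<J$ let
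$$I_j=\Big[\tfrac1{10}-\tfrac{j+1}{20J},\ \tfrac1{10}-\tfrac{j}{20J}\Big].$$
Given $\eta\in(0,1/2)$, and with $c_0$ the absolute constant of Lemma B.4, set
$$A=\lceil c_0(1+\varepsilon^2n)\rceil,\qquad L=2A\lceil\log_2(2/\eta)\rceil,\qquad\rho=\frac{\eta}{84LJ^2},\qquad\tau=\frac{\rho}{150n}.$$

**Global Algorithm: FORECAST**

1. Let $u$ be empty and call GUESS.
2. For each epoch $t\in[T]$:
   - While $|u|<S$ and CHECK$(t)$ returns $\hat\sigma\le Ct$:
     - Withdraw any open query, and poll $\hat G_i(z_{\le\hat\sigma})$ for every $i$.
     - If $\xi\le\frac19\prod_i\hat G_i(z_{\le\hat\sigma})/\hat G_i(u)$, set $u\gets z_{\le\hat\sigma}$.
     - If $|u|<S$, call GUESS.
   - Publish $z_{Ct}$.

If more than $L$ calls to GUESS would be needed, FORECAST stops querying and publishes arbitrary answers.

**Subroutine: GUESS**

1. Independently draw $z\sim R(\cdot\mid u)$, a uniform $\xi\in[0,1]$, and a uniform $\theta_j\in I_j$ for each $j$.
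2. Poll $\hat G_i(u)$ for every $i$, and let $\phi_t=\hat\psi_{Ct}/(10n)$ for all $t$.
3. Set $j\gets J-1$ and $\hat\sigma\gets S$.

**Subroutine: CHECK$(t)$**

1. While $j\ge0$:
   - Obtain this epoch's response to $(\phi,\theta_j/(10n))$, issuing the query if it is not open. If it is silent, exit the loop.
   - Bisect over $s\in\{0,\dots,Ct\}$, testing $\hat\psi_s/(10n)$ against $\theta_j/(10n)$, to find $a_j$ with a ring at $a_j$ and silence at $a_j-1$. Step $0$ counts as silent and step $Ct$ as ringing.
   - Set $\hat\sigma\gets\min\big(\hat\sigma,\ \min\{s\ge a_j:\lambda(s)=j\}\big)$ and $j\gets j-1$.
2. Return $\hat\sigma$.

We first state the privacy guarantee, which applies to every alarm algorithm. Its full proof is in Appendix A.

**Theorem 4.1.** *An alarm algorithm with $q$ queries of tolerance $\tau$ can be implemented by an $\varepsilon$-locally private protocol with*
$$n'=O\!\left(\frac{q\log^3(2T)\log(qT/\eta)}{\varepsilon^2\tau^2}\right)$$
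*users and $O(n')$ messages per epoch, adding at most $\eta$ to its failure probability.*

*Proof Sketch:* Each query gets a fresh committee. A member objects once, when their counter passes a private uniform threshold. Tree aggregation tracks the fraction who have objected. $\square$

### 4.2 Accuracy Guarantee

Our main theorem is the converse. Appendix B contains the full proof.

**Theorem 4.2.** *For every $\varepsilon$-locally private protocol and every $\eta\in(0,1/2)$, we have $L=O((1+\varepsilon^2n)\log(1/\eta))$, and FORECAST makes*

- *at most $L(J+2)$ updates, and*
- *$O\big(L(J^2+n\log(1/\tau))\big)$ queries of tolerance $\tau=\Theta(\eta/(nLJ^2))$.*

*For every law $Q$, every choice of valid answers, and every allowed oracle,*
$$\Pr[\text{FORECAST fails on }Q]\le12\Pr[\text{the protocol fails on }Q]+\eta.$$

*Proof Sketch:* We analyze an ideal process that knows $F$ and the $G_i$. Up to the cut, the likelihood ratio between real and dummy transcripts stays in $[1/9,9]$ (Lemma B.2). Hence the committed transcript has exactly the law $\Pi_Q$ (Lemma B.3), and few guesses are needed (Lemma B.4). A guess that introduces an error is committed with constant probability, so we can charge the errors of discarded guesses to the real protocol (Lemma B.5). Finally, FORECAST coincides with the ideal process with high probability (Lemmas B.6 and B.7). $\square$

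The bound on updates is optimal up to logarithmic factors, as Section 5.3 shows. We have not optimized the other bounds: for constant $\varepsilon$ and $\eta$, composing the two theorems turns $n$ users into $\tilde O(n^6)$. We also make no claim about running time or user memory.

It matters that validity is defined epoch by epoch. The joint law of the answers cannot be reproduced.

**Proposition 4.3.** *Fix $\varepsilon$. There is a one-user $\varepsilon$-locally private protocol with $C=2$ such that, for every alarm algorithm with $o(\sqrt T)$ updates, the laws of the two answer sequences are at total variation distance at least $\frac{e^\varepsilon}{1+e^\varepsilon}-\frac12-o(1)$ for some $Q$.*

## 5 An Application to Infrequent Changes

We now return to the setting of [18]. Full proofs for this section are in Appendix C.

### 5.1 Setting Overview

Suppose that $m$ equally likely subgroups draw their data from a finite family $\mathcal P$ of per-epoch distributions, independently across epochs, and that changes occur in at most $k$ epochs. Then there are at most $(T|\mathcal P|^m)^{k+1}$ possible laws. For classes this small, one parameter determines whether tracking is possible.

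**Definition 5.1.** A counter $\phi$ *separates $Q$ from $P$ by epoch $t$ with gap $\gamma$* if $|Q\phi_r-P\phi_r|>\gamma$ for some $r\le t$. The *objection dimension* of a tracking problem is the least positive integer $d$ with the following property. For every law $P$ on $\Sigma^T$ there are a forecast $a_1,\dots,a_T$ and $d$ counters such that, whenever $Q\in\mathcal Q$ and $a_t\notin V_t(Q)$, one of the counters separates $Q$ from $P$ by epoch $t$ with gap $1/d$.

**Theorem 5.2.** *Let $|\mathcal Q|=M\ge2$, and let every $V_t(Q)$ be an interval of $\mathbb R$.*

1. *If an $\varepsilon$-locally private protocol with $n$ users and any number of messages has failure probability $1/50$, then $d=O(n^4+n\log M)$.*
2. *For every $\delta\in(0,1/2)$, there is an $\varepsilon$-locally private protocol with failure probability $\delta$ and*
$$O\big(d^5\log M\cdot\log^3(2T)\log(2dT\log M/\delta)/\varepsilon^2\big)$$
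*users.*

*Proof Sketch:* For the first part, run the protocol on $P$ to obtain a forecast, and approximate each user's likelihood ratio by a difference of two counters. For the second, let $P$ be a weighted mixture of the class, and reweight it whenever its forecast is refuted. $\square$

### 5.2 Detection Delay

Fix distinct distributions $P_0,P_1$ on $\Sigma$ with full support, and let $I=\mathrm{KL}(P_1\|P_0)$. Users see independent symbols from $P_0$ until a common unknown epoch, which may never come, and from $P_1$ from then on. To *detect with delay $D$*, the center must answer $0$ before the change and $1$ once users have seen $D$ symbols from $P_1$. In between, any answer in $[0,1]$ is valid.

**Theorem 5.3.** *For every $\gamma\in(0,1)$ there is $c=c(\gamma,P_0,P_1)>0$ such that the following holds for large $T$ and failure probability $1/50$. If $D\ge(1+\gamma)\ln T/I$, then $O(\log^4T/\varepsilon^2)$ users suffice. If $D\le(1-\gamma)\ln T/I$, then every $\varepsilon$-locally private protocol needs $T^c$ users.*

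Without privacy, $O(\log T)$ users detect the change with delay one. With privacy, $T^{o(1)}$ users are asymptotically no faster than one. For bits whose mean moves from $1/2$ to $1/2+\alpha$, the delay is $\Theta(\log T/\alpha^2)$. Over long horizons, then, the long epochs of THRESH are necessary.

### 5.3 Subgroups and Distributed Monitoring

An *$m$-site problem* specifies a set of tuples $y=(y_1,\dots,y_m)$ of streams, and valid answers $V_t(y)$. In its *subgroup version*, each user receives a uniformly random label $j\in[m]$ and then the stream $y_j$.

In a *monitoring protocol*, $m$ sites share a clock, public coins, and a blackboard, and there is no privacy requirement. In each epoch, site $j$ sees $y_j^t$ and may press a bell. If the bell is pressed, the sites run a blackboard protocol. Answers are computed from the public record. The *cost* is the worst-case number of bell epochs plus bits written, so quiet epochs are free. This is a synchronous form of the model of [8].

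**Theorem 5.4.** *If the subgroup version has an $\varepsilon$-locally private protocol with $n$ users and failure probability $\delta$, then there is a monitoring protocol with cost $m^2\,\mathrm{poly}(n,\log(CT),1/\delta)$ and failure probability $13\delta$. Conversely, a monitoring protocol with cost $b\ge1$ and failure probability $\delta$ gives an $\varepsilon$-locally private protocol with $bm^2\,\mathrm{polylog}(bT/\delta)/\varepsilon^2$ users and failure probability $2\delta$.*

The sparse vector technique pays only for changes in the statistic, whereas THRESH pays for changes in any subgroup. Our last result shows that this difference is inherent.

**Theorem 5.5.** *Let $m=2$ and $y_1,y_2\in\{0,1\}^T$, with the promise that the mean $(y_1^t+y_2^t)/2$ changes at most once. Every $\varepsilon$-locally private protocol that tracks the mean to within $1/5$ with failure probability $1/50$ satisfies $(1+\varepsilon^2n)\log(CT)=\Omega(T)$.*

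Recomputing the mean with fresh users in every epoch takes $O(T\log T/\varepsilon^2)$ users, so it is nearly optimal here. The proof shows that alarm algorithms need $T/8$ updates, which gives the optimality claimed after Theorem 4.2. The hardness comes from answering in real time. In hindsight, binary search with hashed equality tests finds the change using $\mathrm{polylog}(T)/\varepsilon^2$ users.

## A Missing Proofs from Section 4.1

**Lemma A.1.** *Let $\tau,\beta\in(0,1/2]$, and suppose the center announces a counter $\phi$ to*
$$N=O\big(\log^3(2T)\log(T/\beta)/(\varepsilon\tau)^2\big)$$
*fresh users. Under $\varepsilon$-local privacy, the center can hold estimates of $Q\phi_1,\dots,Q\phi_t$ in every epoch $t$ from then on. With probability $1-\beta$, all of them are accurate to within $\tau$.*

*Proof.* Round $\phi$ down to multiples of $\tau/2$, so that the announcement comes from a finite set. It remains to estimate the rounded counter to within $\tau/2$.

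Each member draws a uniform $\zeta\in(0,1]$. Their *objection time* is the first $t$ with $\phi_t(x)\ge\zeta$, if there is one. It is at most $t$ with probability $Q\phi_t$. Let $H=\lfloor\log_2T\rfloor+1$. For every dyadic interval that has ended, the member reports once whether it contains their objection time, using randomized response with parameter $\varepsilon/(2H)$.

A member accepts only one announcement. Whatever it is, two objection times give vectors of bits that differ in at most $2H$ positions. This proves privacy.

The interval $[1,t]$ is a disjoint union of at most $H$ dyadic intervals. The center adds the corresponding debiased reports and divides by $N$. Given the objection times, the noise is $1/N$ times a sum of at most $NH$ independent centered terms of size $O(H/\varepsilon)$. Apply Hoeffding's inequality to this noise and to the sampling error, and take a union bound over $t$. The total error is $O\big(\sqrt{H^3\log(T/\beta)/N}/\varepsilon\big)\le\tau/2$. $\square$

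*Proof of Theorem 4.1.* Apply Lemma A.1 with $\beta=\eta/q$ to a fresh committee for each query, and ring when the estimate is at least $\theta$. With probability $1-\eta$, every response is allowed. Each user sends at most one message per epoch, containing all reports then due. $\square$

## B Missing Proofs from Section 4.2

Fix $Q$ and write $\Pi=\Pi_Q$.

**Lemma B.1.** *All inputs give the same set of possible prefixes. For such a prefix $w$:*

1. *$e^{-\varepsilon}\le g_i(x;w)\le e^\varepsilon$, and $g_i(x;w)$ depends only on $x^{\le t}$ if $|w|\le Ct$.*
2. *$\Pi(w)=R(w)\prod_iG_i(w)$.*
3. *Appending a message changes $g_i$ only if user $i$ sent it.*

*Moreover, if user $i$ holds $x^\circ$ and the others hold independent streams with any laws, then $g_i(x;z_{\le s})$ is a martingale in $s$ for each fixed $x$.*

*Proof.* On streams $x_1,\dots,x_n$, the probability of $w$ is $p_0(w)\prod_ip_i(x_i;w)$, where $p_0$ is the center's factor. Apply Definition 2.1 with the other parties replaying their messages in $w$. This gives $p_i(x;w)\le e^\varepsilon p_i(x';w)$ for all $x,x'$. The claim about possible prefixes and the three items follow. Finally, $g_i(x;\cdot)$ is the likelihood ratio between the transcript laws in which user $i$ holds $x$ and $x^\circ$. These laws have the same support, so the ratio is a martingale under the latter. $\square$

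**The ideal process.** Start with $u$ empty, and repeat the following *attempt* until $|u|=S$. Draw $z$, $\xi$, and the $\theta_j$ as in GUESS. Define the cut
$$\sigma=\min\{s\ge1:\ s=S\ \text{ or }\ F(s)\ge\theta_{\lambda(s)}\}$$
and the likelihood ratios
$$W_s=\prod_i\frac{G_i(z_{\le s})}{G_i(u)}=\frac{\Pi(z_{\le s}\mid u)}{R(z_{\le s}\mid u)}.$$
If $\xi\le W_\sigma/9$, the attempt is *accepted* and $u\gets z_{\le\sigma}$.

In epoch $t<T$, the process publishes $z_{Ct}$ from the first attempt with $\sigma>Ct$. In epoch $T$, it publishes the last answer of the final transcript.

Given $u$ and the thresholds, $\sigma$ is a stopping time, because $F(s)$ is determined by $z_{\le s}$. Also $\sigma>|u|$. We have $F(s)<1/10$ for $s<\sigma$, and $F(\sigma)\ge1/20$ unless $\sigma=S$.

**Lemma B.2.** *For $|u|\le s<\sigma$ we have $|\ln W_s|\le0.11$. Moreover, $1/9\le W_\sigma\le9$.*

*Proof.* Let $y_i=Qh_i(\cdot,s)$, so that $W_s=\prod_i(1+y_i)$. By Jensen's inequality,
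$$\Big\|\Big(\sum_iy_i,\,y_1,\dots,y_n\Big)\Big\|_2\le F(s)\le0.1.$$
Since $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$, the first claim follows. Step $\sigma$ changes at most one $G_i$, by a factor within $e^{\pm2\varepsilon}$, and $e^{2.11}<9$. $\square$

**Lemma B.3.** *Given $u$ and the thresholds, an attempt is accepted with probability exactly $1/9$. Conditioned on acceptance, $z_{\le\sigma}$ is distributed as a sample from $\Pi(\cdot\mid u)$ stopped at $\sigma$. Consequently, from any state $u$, the later committed prefixes are distributed as if we drew $Z\sim\Pi(\cdot\mid u)$ and cut it into blocks, with fresh thresholds for each block.*

*Proof.* For each possible stopped prefix $w$, Lemma B.2 gives
$$\Pr[z_{\le\sigma}=w\text{ and accept}]=R(w\mid u)\cdot\frac{\Pi(w\mid u)}{9R(w\mid u)}=\frac{\Pi(w\mid u)}9.$$
Every complete transcript extending $u$ has exactly one stopped prefix, so these probabilities sum to $1/9$. In particular, acceptance does not bias the thresholds. The cuts are stopping times, so given the blocks of $Z$ through a prefix $w$, the rest of $Z$ has law $\Pi(\cdot\mid w)$. The last claim follows by induction on the blocks. $\square$

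Next we use privacy to bound the number of attempts.

**Lemma B.4.** *There is an absolute constant $c_0$ such that, from any state, the expected number of remaining attempts is at most $c_0(1+\varepsilon^2n)$. Hence the process finishes within $L$ attempts with probability at least $1-\eta/2$.*

*Proof.* Define the potential
$$\Phi(w)=\mathbb E_{x\sim Q}\sum_{i}\sum_{s=1}^{|w|}\big(g_i(x;w_{\le s})-g_i(x;w_{\le s-1})\big)^2,$$
which is nondecreasing along transcripts.

We first bound its total growth. Let $\Pi^{(i)}$ be the transcript law when user $i$ holds $x^\circ$ and the others draw from $Q$. The density of $\Pi(\cdot\mid u)$ with respect to $\Pi^{(i)}(\cdot\mid u)$ is $G_i(Z)/G_i(u)\le e^2$. Under the latter law, $g_i(x;\cdot)$ is a martingale in $[e^{-\varepsilon},e^\varepsilon]$. Its expected sum of squared increments is thus at most $(e^\varepsilon-e^{-\varepsilon})^2$. Therefore
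$$\mathbb E_\Pi[\Phi(Z)-\Phi(u)\mid u]\le ne^2(e^\varepsilon-e^{-\varepsilon})^2\le41\varepsilon^2n.\tag{1}$$

Now consider one block, and condition on its starting prefix $u$ and its thresholds. Under $R$, the process $v(x,\cdot)$ is a martingale started at zero, for each $x$. A step changes at most one $h_i$, so its increment satisfies $\|\Delta v\|_2^2=2(\Delta h_i)^2\le2e^2(\Delta g_i)^2$. By Jensen's inequality, Doob's $L^2$ inequality, and orthogonality of increments,
$$\mathbb E_RF(\sigma)^2\le\mathbb E_{x\sim Q}\mathbb E_R\,\psi_\sigma(x)^2\le4\,\mathbb E_{x\sim Q}\mathbb E_R\|v(x,\sigma)\|_2^2\le8e^2\,\mathbb E_R[\Phi(z_{\le\sigma})-\Phi(u)].$$
Both ends are expectations of nonnegative functions of $z_{\le\sigma}$. By Lemma B.2, we can replace $R$ by $\Pi$ at a cost of a factor $9$ on each side. Since $F(\sigma)\ge1/20$ when $\sigma<S$,
$$\Pi(\sigma<S)\le400\cdot81\cdot8e^2\cdot\mathbb E_\Pi[\Phi(z_{\le\sigma})-\Phi(u)].$$

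Sum this over the blocks of $Z$ in Lemma B.3. The potential telescopes, and every block but the last has $\sigma<S$. By (1), the expected number of blocks is $1+O(\varepsilon^2n)$. Each attempt is accepted with probability $1/9$ given the past, so the expected number of attempts is nine times as large.

By Markov's inequality, from any state the process finishes within $2A$ more attempts with probability at least $1/2$. Iterating $\lceil\log_2(2/\eta)\rceil$ times completes the proof. $\square$

The next lemma accounts for answers published from attempts that are later rejected.

**Lemma B.5.** *If the protocol fails on $Q$ with probability $\beta$, then the ideal process fails with probability at most $12\beta$.*

*Proof.* Call a prefix *bad* if it contains an invalid answer. By Lemma B.3, the final transcript is bad with probability $\beta$. Call an attempt *harmful* if $u$ is not bad but $z_{\le\sigma-1}$ is. If an invalid answer is published, then the final transcript is bad or some attempt is harmful.

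Condition on the past of an attempt and on its thresholds, and suppose $u$ is not bad. Let $\mathcal W$ be the set of prefixes extending $u$ that end with their first invalid answer and in which no cut has yet occurred. No member of $\mathcal W$ extends another, and the attempt is harmful exactly when $z$ extends one of them. By Lemmas B.2 and B.3,
$$\Pr[\text{harmful}]=\sum_{w\in\mathcal W}R(w\mid u)\le e^{0.11}\sum_{w\in\mathcal W}\Pi(w\mid u)=9e^{0.11}\Pr[\text{harmful and accepted}].$$
At most one harmful attempt is ever accepted, since $u$ is bad afterwards. If one is, then the final transcript is bad. Summing over attempts, the expected number of harmful attempts is at most $9e^{0.11}\beta\le11\beta$. $\square$

It remains to remove the oracle's influence. Let $\sigma^-$ and $\sigma^+$ be the cuts obtained by shifting all thresholds by $-\rho$ and $+\rho$.

**Lemma B.6.** *For fixed $u$ and $z$, we have $\sigma^-=\sigma=\sigma^+$ with probability at least $1-40J^2\rho$ over the thresholds.*

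*Proof.* In this proof only, set $F(s)=\infty$ for $s\ge S$. Then $F$ is nondecreasing, and $\theta_0\ge\dots\ge\theta_{J-1}$.

Consider the following binary search. Let $b_J=0$. For $j=J-1,\dots,0$, let $m_j=b_{j+1}+2^j$. Set $b_j=b_{j+1}$ if $F(m_j)\ge\theta_j$, and $b_j=m_j$ otherwise. We claim that $\sigma\in(b_j,b_j+2^j]$ for every $j$.

This holds for $j=J$. For the inductive step, note that $2^{j+1}$ divides $b_{j+1}$, so $\lambda(m_j)=j$. If $F(m_j)\ge\theta_j$, then $\sigma\le m_j$. Otherwise, every $s\in(b_{j+1},m_j]$ has $\lambda(s)\le j$ and
$$F(s)\le F(m_j)<\theta_j\le\theta_{\lambda(s)},$$
so $\sigma>m_j$. This proves the claim, and hence $\sigma=b_0+1$. The same argument applies to the shifted thresholds.

The point $m_j$ depends only on $\theta_{j+1},\dots,\theta_{J-1}$. Therefore $\Pr[|F(m_j)-\theta_j|\le\rho]\le2\rho\cdot20J$. If none of these $J$ events occurs, all three searches make the same decisions. $\square$

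Call an ideal attempt *safe* if $\sigma^-=\sigma=\sigma^+$ and $|\xi-W_\sigma/9|>\rho$. Given the past, an attempt is unsafe with probability at most $40J^2\rho+2\rho\le42J^2\rho$.

**Lemma B.7.** *Every query of FORECAST uses a valid counter. Suppose FORECAST makes a guess with the same $u$, $z$, $\xi$, and thresholds as a safe attempt. Then, against every allowed oracle, CHECK$(t)$ returns $\sigma$ if $\sigma\le Ct$, and returns a value above $Ct$ otherwise. The acceptance decision is also the ideal one.*

*Proof.* Let $\hat h_i$ be $h_i$ computed with $\hat G_i(u)$. Then $|\hat h_i|\le e(e-1/e)$, so
$$\hat\psi_s\le\sqrt{n^2+n}\,(e^2-1)\le10n.$$
Also, $\hat\psi_s$ is nondecreasing in $s$ and depends only on $x^{\le t}$ when $s\le Ct$. So the counters are valid.

Polls give $|\hat G_i-G_i|\le2e\tau$. Hence $|\hat h_i-h_i|\le2e^3(e-1/e)\tau\le95\tau$, and $|\hat\psi_s-\psi_s|\le135n\tau$. The oracle's tolerance adds $10n\tau$, and $\rho=150n\tau$. Thus a ring at step $s$ implies $F(s)\ge\theta_j-\rho$, and silence implies $F(s)<\theta_j+\rho$.

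Every value $s<S$ assigned to $\hat\sigma$ satisfies $F(s)\ge F(a_j)\ge\theta_j-\rho$ with $j=\lambda(s)$. So $\hat\sigma\ge\sigma^-$ at all times.

Now suppose $\sigma^+\le Ct$. We show that CHECK$(t)$ returns $\hat\sigma\le\sigma^+$. This is clear if $\sigma^+=S$. Otherwise let $j=\lambda(\sigma^+)$, so that
$$F(Ct)\ge F(\sigma^+)\ge\theta_j+\rho.$$
No alarm with index at least $j$ can be silent in epoch $t$, because its threshold is at most $\theta_j$. So $a_j$ has been computed by the time CHECK$(t)$ returns. Since $F(a_j-1)<\theta_j+\rho$, we have $a_j\le\sigma^+$, and hence $\hat\sigma\le\sigma^+$. As $\sigma^-=\sigma=\sigma^+$, the claim about CHECK follows.

Finally, $|\ln\hat G_i-\ln G_i|\le2e^2\tau\le15\tau$. The estimate $\hat W$ of $W_\sigma$ therefore has logarithmic error at most $30n\tau\le\rho$. The map $a\mapsto\min(1,e^a)$ is $1$-Lipschitz, so $|\min(1,\hat W/9)-W_\sigma/9|\le\rho$. By safety, the two acceptance decisions agree. $\square$

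*Proof of Theorem 4.2.* Run FORECAST and the ideal process with the same coins. By Lemmas B.4 and B.6, with probability at least
$$1-\eta/2-42LJ^2\rho=1-\eta,$$
the ideal process finishes within $L$ attempts and all of them are safe. This event does not involve the oracle. When it occurs, Lemma B.7 and induction on attempts show that both publish the same answers. Lemma B.5 now gives the failure bound.

Each guess causes updates only in its first epoch, its last epoch, and at most $J$ epochs with a ring. It uses at most $J$ alarms, $J$ bisections of at most $J$ tests each, and $2n$ polls. There are at most $L$ guesses. $\square$

*Proof of Proposition 4.3.* Let $\Sigma=\{\pm1\}$. The user draws $b\in\{\pm1\}^T$ in advance, with weight $e^\varepsilon$ if $\sum_tb_t>0$ and weight $1$ otherwise. In epoch $t$ they send $a_t=b_tx^t$, which the center publishes. Every output has one of two probabilities, whose ratio is $e^\varepsilon$, so the protocol is private. For every $x$,
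$$\Pr\Big[\sum_ta_tx^t>0\Big]=\frac{e^\varepsilon}{1+e^\varepsilon}-o(1).$$

Let $Q$ be a point mass at a uniformly random $x$. Run an alarm algorithm with at most $U$ updates against the exact oracle; we may assume its answers lie in $\{\pm1\}$. Call epoch $t$ *live* if, given the coins and $x^{<t}$, it is an update for at least one value of $x^t$. A live epoch is an update with probability at least $1/2$, so at most $2U$ epochs are live in expectation.

In the other epochs, $a_t$ does not depend on $x^t$. Replacing $a_t$ by $1$ in live epochs therefore turns $\sum_ta_tx^t$ into a simple random walk, and changes it by at most $4U$ in expected absolute value. If $U=o(\sqrt T)$, the original sum is positive with probability $1/2+o(1)$. Some fixed $x$ does no better than this average. $\square$

## C Missing Proofs from Section 5

*Proof of Theorem 5.2, part 1.* Fix $P$ and draw $z\sim\Pi_P$. Define
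$$f_{i,t}(x)=\frac{p_i(x;z_{\le Ct})}{\mathbb E_{x'\sim P}\,p_i(x';z_{\le Ct})}\in[1/e,e].$$
As in Lemma B.1, for each $x$ this is a likelihood ratio with respect to $\Pi_P$. It is therefore a martingale started at $1$. Moreover,
$$Pf_{i,t}=1,\qquad\frac{\Pi_Q(z_{\le Ct})}{\Pi_P(z_{\le Ct})}=\prod_iQf_{i,t}.$$

We approximate these martingales by counters. Let $\omega=1/(16n)$ and $B=60n/\omega^2$. Follow $f_{i,t}(x)$ with a lazy copy, which starts at $1$ and jumps to the current value whenever the two differ by more than $\omega$. Let $f^+_{i,t}$ and $f^-_{i,t}$ be the copy's total upward and downward movement. To $z$ we associate the $2n$ counters $\min(f^\pm_{i,t},B)/B$.

The jumps are martingale increments between stopping times, so their expected sum of squares is at most $(e-1)^2\le3$. Each exceeds $\omega$ in size, so $\mathbb E_z[f^+_{i,T}(x)+f^-_{i,T}(x)]\le3/\omega$. Let $O_i$ be the set of $x$ for which this total movement exceeds $B$, and put
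$$\bar f_{i,t}=1+\min(f^+_{i,t},B)-\min(f^-_{i,t},B).$$
The value $\bar f_{i,t}$ lies between $1$ and the lazy copy, and equals the copy outside $O_i$. Therefore
$$|\bar f_{i,t}-f_{i,t}|\le\omega+2\cdot\mathbf 1_{O_i}.$$

Fix $Q\in\mathcal Q$. By two applications of Markov's inequality,
$$\sum_i\big(P(O_i)+Q(O_i)\big)\le\omega\tag{2}$$
except with probability $6n/(\omega^2B)=1/10$. Suppose that (2) holds and that no counter of $z$ separates $Q$ from $P$ by epoch $t$ with gap $1/(8nB)$. Then for each $i$,
$$|Qf_{i,t}-1|\le4\omega+\frac{2B}{8nB}=\frac1{2n},$$
and so $\Pi_Q(z_{\le Ct})\ge\Pi_P(z_{\le Ct})/2$.

Call $z$ *misleading for $Q$* if it has an invalid answer and none of its counters separates with this gap by the epoch of the first such answer. If $z$ is misleading and (2) holds, then its prefix ending at that answer has $\Pi_P$-probability at most twice its $\Pi_Q$-probability. Such prefixes describe disjoint failures of the protocol on $Q$. So $z$ is misleading with probability at most $1/10+2/50<1/4$.

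Draw an odd number $r=O(\log M)$ of independent transcripts. By Hoeffding's inequality and a union bound, for some choice fewer than half are misleading for each $Q$. Take all $2nr$ counters, and let $a_t$ be the median of the answers in epoch $t$. If no counter separates $Q$ from $P$ by epoch $t$, then most of these answers lie in the interval $V_t(Q)$, and so does $a_t$. Hence $d\le\max(2nr,\lceil8nB\rceil)=O(n\log M+n^4)$. $\square$

*Proof of Theorem 5.2, part 2.* Maintain a distribution $\pi$ on $\mathcal Q$, initially uniform, and let $P=\sum_{Q'}\pi(Q')Q'$. Take the forecast and counters for $P$ from Definition 5.1. Track each counter to within $1/(4d)$ by Lemma A.1.

In epoch $t$, check whether some estimate of $Q\phi_r$ with $r\le t$ differs from $P\phi_r$ by more than $3/(4d)$. If none does, publish $a_t$. Otherwise let $s\in\{\pm1\}$ be the sign of the difference, and set
$$\pi(Q')\propto\pi(Q')\exp\big((2s/d)\,Q'\phi_r\big).$$
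Then restart within the same epoch, with the new $P$ and fresh committees.

Suppose all estimates are accurate. When we publish, every true gap is at most $1/d$, so $a_t$ is valid. At a restart, $s(Q\phi_r-P\phi_r)>1/(2d)$. By Hoeffding's lemma, $\ln\pi(Q)$ then grows by at least
$$\frac2d\cdot\frac1{2d}-\frac{(2/d)^2}8=\frac1{2d^2}.$$
Since $\ln\pi(Q)$ starts at $-\ln M$ and is never positive, there are at most $2d^2\ln M$ restarts. We therefore need $O(d^3\log M)$ committees. Dividing $\delta$ equally among them gives the bound. $\square$

*Proof of Theorem 5.3.* The problem gets easier as $D$ grows, so in each part it suffices to treat the extreme value of $D$.

For the upper bound, take $D=\lceil(1+\gamma)\ln T/I\rceil$. Let $\phi_t=1$ if some window of $D$ symbols ending by epoch $t$ has likelihood ratio $P_1^D/P_0^D\ge4T$, and let $\phi_t=0$ otherwise. Before the change, $Q\phi_t\le1/4$ by Markov's inequality and a union bound. After $D$ changed symbols, $Q\phi_t\ge3/4$ for large $T$, by the law of large numbers. One alarm with threshold $1/2$ and tolerance $1/5$ solves the problem. Apply Theorem 4.1.

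For the lower bound, take $D=\lfloor(1-\gamma)\ln T/I\rfloor$ and split time into $\lfloor T/D\rfloor$ blocks of length $D$. Let $P$ be the law with no change, and let $Q_b$ change at the start of block $b$. By Hoeffding's inequality, the likelihood ratio of block $b$ exceeds $\Lambda=T^{1-\gamma/2}$ with $Q_b$-probability at most $\kappa=T^{-c_1}$, for some $c_1=c_1(\gamma,P_0,P_1)>0$.

For a counter $\phi$, let $\Delta_b=\phi_{bD}-\phi_{(b-1)D}$, where $\phi_0=0$. Then $\Delta_b\ge0$ and $\sum_bP\Delta_b\le1$. The laws $P$ and $Q_b$ agree before block $b$, so for $t\le bD$,
$$|Q_b\phi_t-P\phi_t|\le\max(Q_b\Delta_b,\,P\Delta_b)\le\Lambda\cdot P\Delta_b+\kappa.$$
If $\kappa\le1/(2d)$, it follows that one counter separates at most $2d\Lambda$ of the $Q_b$ from $P$ with gap $1/d$ by the ends of their blocks.

No counter separates $P$ from itself, so the forecast for $P$ in Definition 5.1 is identically $0$. Every $Q_b$ must then be separated by epoch $bD$. Hence either $d>T^{c_1}/2$ or $2d^2\Lambda\ge\lfloor T/D\rfloor$. In both cases $d\ge T^{\Omega(1)}$. Since $M=T+1$, Theorem 5.2 gives $n\ge T^{\Omega(1)}$. $\square$

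*Proof of Theorem 5.4.* For the first claim, the sites jointly run FORECAST with $\eta=\delta$ on public coins. Let $q$ be its number of queries. For the open query, each site keeps on the board its own counter value, rounded down to a multiple of $\tau$. The query rings when the average of these values reaches $\theta$. This is an allowed oracle.

A site presses the bell when its rounded value changes, or when the algorithm would issue a query after a silence. The values are rewritten at most $m/\tau+1$ times per query. The total cost is $O(qm^2\tau^{-1}\log(1/\tau))$, and Theorem 4.2 gives the claim.

For the converse, an alarm algorithm draws the public coins and maintains the board. It watches the counter that equals $1$ once the user's site would have pressed the bell since the last bell epoch, assuming that no other site has. The mean of this counter is $0$ before the next bell epoch and at least $1/m$ in it. An alarm with threshold $1/(2m)$ and tolerance $1/(4m)$ therefore finds that epoch exactly.

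Each bit on the board is recovered by one test with the same threshold. The tested function equals that bit for users in the speaker's subgroup and $0$ for all others. In total we use at most $b+1$ queries. Apply Theorem 4.1 with $\eta=\delta$. $\square$

*Proof of Theorem 5.5.* Theorem 4.2 with $\eta=1/100$ gives an alarm algorithm with failure probability $1/4$ and at most $U=O((1+\varepsilon^2n)\log(CT))$ updates. We run it against the exact oracle and show that $U\ge T/8$.

Draw $y_1\in\{0,1\}^T$ and $t\in[T]$ uniformly, and consider three inputs. In the *null* input, $y_2=1-y_1$ throughout. The other two agree with it before epoch $t$. From epoch $t$ on, both bits equal $0$ in one of them and both equal $1$ in the other. All three satisfy the promise, and their sets of valid answers in epoch $t$ are disjoint.

Use the same coins on all three. Call $t$ *live* if, given the coins and $y_1^{<t}$, it is an update of the null run for at least one value of $y_1^t$. As in the proof of Proposition 4.3, this has probability at most $2U/T$.

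Suppose $t$ is not live. If no query is open, all three runs publish the same answer. Otherwise, the mean of the open counter in epoch $t$ has the form $f(y_1^t)+f'(y_2^t)$, and it is below the threshold at both $(0,1)$ and $(1,0)$. Its values at $(0,0)$ and $(1,1)$ have the same sum as these two, so one of them is also below the threshold. That run hears silence and publishes the same answer as the null run.

In either case, the algorithm fails on one of the three inputs. Hence $1-2U/T\le3/4$, which gives $U\ge T/8$. $\square$
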